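# The smallest variance of the integrated square error under a risk constraint in the convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butucea (2004) studied the fluctuations of the integrated square error (ISE) of the sinc deconvolution estimator. We ask how small the variance of the ISE can be for an arbitrary estimator with a prescribed maximal mean integrated square error (MISE). The variance is divided by the squared $L_2$ norm of the density of the observations and maximized over the class. The noise is known, and its characteristic function is regular and decreases polynomially, or exponentially with exponent $s<2r+1$. For Sobolev smoothness $r>1/2$ and risk levels at which the bias dominates, we find the exact asymptotic value of the smallest variance and an estimator attaining it.

The sinc estimator is not optimal in this regime. With polynomial noise of order $s$, the best factor by which its variance can be multiplied without increasing its maximal MISE is $8r^2/((2r+4s+1)(4r+4s+1))$. With exponential noise, at the bandwidth minimizing the usual MISE bound, the best factor is equivalent to $2r^2/(e^2s^2\log^2 n)$. For supersmooth densities and polynomial noise, the sinc estimator is optimal, constant included, among estimators with risk $n^{-1+o(1)}$.

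*MSC:* 62G05, 62G20, 62C20

*Keywords:* deconvolution, integrated square error, variance of the loss, information inequality, exact constants

## 1 Introduction

We observe
$$Y_i=X_i+e_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with unknown density $f$. The $e_i$ are i.i.d., independent of the $X_i$, with known law $\eta$. The observations have density $g=f\star\eta$. We write $\Phi^\varphi(u)=\int e^{iux}\varphi(x)dx$, $\Phi=\Phi^f$, and $\|\cdot\|$ for the $L_2$ norm. An estimator $\hat f$ is any measurable function of the sample with values in $L_2(\mathbb R)$. Its loss is $ISE(\hat f,f)=\|\hat f-f\|^2$, with mean $MISE(\hat f,f)$ and variance $V_f[ISE(\hat f,f)]$.

Except in Section 3.1, $f$ belongs to the Sobolev class
$$W(r,L)=\Big\{f\text{ density in }L_2:\ |f|_r^2:=\frac1{2\pi}\int|\Phi(u)|^2|u|^{2r}du\le L\Big\},\qquad r>1/2 .$$
The characteristic function $\Phi^\eta$ of the noise has no zeros and is of one of two types as $|u|\to\infty$:

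- *polynomial*: $|u|^s|\Phi^\eta(u)|\to1$ with $s\ge0$, and we put $\nu=0$;
- *exponential*: $\exp(\gamma|u|^s)|\Phi^\eta(u)|\to1$ with $\gamma,s>0$, and we put $\nu=s$.

We always assume that, for large $|u|$, $\Phi^\eta$ is continuously differentiable and
$$|(\Phi^\eta)'(u)|\le C(1+|u|^{\nu-1})|\Phi^\eta(u)|. \tag{1}$$
Standard Laplace and gamma noise, and symmetric stable noise (in particular Gaussian and Cauchy), satisfy these conditions.

Let $\Phi_n(u)=n^{-1}\sum_i e^{iuY_i}/\Phi^\eta(u)$. The sinc estimator $f_n$ with bandwidth $h=1/T$ has Fourier transform $\Phi_n(u)I[|u|\le T]$. With $b=|\Phi^\eta|^{-2}$, set
$$D(T)=\frac1{2\pi n}\int_{-T}^Tb,\qquad \Omega_0(T)=\frac1{\pi n^2}\int_{-T}^Tb^2. \tag{2}$$
The MISE of $f_n$ is at most $LT^{-2r}+D(T)$ on $W(r,L)$. For the minimax theory of this risk see Fan (1991) and Efromovich (1997).

Following Hall (1984), who treated direct observations, Butucea (2004) proved for polynomial noise that $ISE(f_n,f)$ is asymptotically normal with variance $\|g\|^2\Omega_0(T)$. She gave the same norming for exponential noise. Holzmann and Boysen (2006) later showed that for noise such as the Gaussian the limit is chi-squared instead.

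These results describe one estimator. We want to know whether another one, equally accurate, can have a more stable loss. Since the variance above is proportional to $\|g\|^2$, we study
$$\mathcal V_n(\rho)=\inf\Big\{\sup_{f\in W(r,L)}\frac{V_f[ISE(\hat f,f)]}{\|g\|^2}\ :\ \sup_{f\in W(r,L)}MISE(\hat f,f)\le\rho\Big\}, \tag{3}$$
where the infimum is over all estimators and $\inf\emptyset=\infty$. Our main result is that, if $\nu<2r+1$, $T\to\infty$ and $D(T)=o(T^{-2r})$, then
$$\mathcal V_n(LT^{-2r})\sim\Omega(T):=\frac1{\pi n^2}\int\lambda^2b^2,\qquad \lambda(u)=\big(1-|u/T|^{2r}\big)_+ . \tag{4}$$
The condition on $D(T)$ says that the bias dominates. For polynomial noise it means oversmoothing. For exponential noise it includes the bandwidth minimizing the MISE bound. When $D(T)$ and $T^{-2r}$ are of the same order, we do not obtain the exact constant.

The closest earlier lower bounds that we use as a model are those of Low (1995) and of Derumigny and Schmidt-Hieber (2023). They bound the variance of an *estimator* under a constraint on its bias, which concerns a part of the mean of the ISE. Johnstone (1988) and Bellec and Zhang (2021) study the accuracy of unbiased estimates of the loss. None of these works determines (3).

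Our proof applies the Cramér–Rao and Bhattacharyya (1946) inequalities to the loss itself. It then averages over Gaussian priors filling the Sobolev ellipsoid, an idea of Pinsker (1980), with an integration by parts as in the van Trees inequality (Gill and Levit, 1995).

Section 2 gives the optimal estimator and treats polynomial noise. Section 3 deals with supersmooth densities and with exponential noise. Technical lemmas are in Section 4.

## 2 Results

Throughout, $T\to\infty$ as $n\to\infty$. The constants $c,C$ depend only on the class and on the noise. Put $\ell=T^{1-\nu}$. This is the width of the frequency zone below $T$ that carries the integrals in (2) and (4). By Lemma 2,
$$D(T)\asymp\frac{\ell\, b(T)}n,\qquad \frac1n\int\lambda b\asymp T^{-\nu}D(T),\qquad \Omega(T)\asymp\frac{\ell\, T^{-2\nu}b(T)^2}{n^2}. \tag{5}$$
On $W(r,L)$ the integral $\int|\Phi|$ is bounded, by $|\Phi|\le1$ and Cauchy–Schwarz. Hence $\|f\|_\infty$, $\|g\|_\infty$ and $\|f\|$ are bounded.

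Let $\mu$ be either $\lambda$ or the indicator of $[-T,T]$. Let $f^{(1)}$ and $f^{(2)}$ have Fourier transforms $\mu\Phi_n$ and $\sqrt{\mu(1-\mu)}\,\Phi_n$, and consider the estimator
$$f^{(1)}(x)+\sqrt2\cos(Nx)f^{(2)}(x),\qquad N=n^2. \tag{6}$$
The indicator gives $f_n$. For $\mu=\lambda$ we call the estimator $\tilde f_n$.

The second term in (6) does not help to recover $f$. It cancels the cross term between bias and noise, which vanishes by itself for the sinc kernel. The device is the dilation of a contraction to a projection (Halmos, 1950). We use it to show that our lower bound is sharp, and do not propose it for practice.

**Lemma 1** *For either type of noise, if $D(T)\to0$, the ISE of (6) equals, for large $n$,*
$$I_n+\frac1{2\pi}\int(1-\mu)|\Phi|^2-2\varrho_n, \tag{7}$$
*where $I_n=\frac1{2\pi}\int\mu|\Phi_n-\Phi|^2$ and $\varrho_n=\sqrt2\int\cos(Nx)f^{(2)}(x)f(x)dx$. Moreover,*
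$$\sup_{f\in W(r,L)}MISE(\tilde f_n,f)\le LT^{-2r}+\frac{1+o(1)}{2\pi n}\int\lambda b .$$

*Proof.* Since $b\ge1$, we have $T=o(n)$. The two terms of (6) therefore have disjoint spectra, and the second has norm $\|f^{(2)}\|$. The squared norm of (6) is thus $\frac1{2\pi}\int\mu|\Phi_n|^2$, and expanding the square gives (7).

Next, $E_f[I_n]=\frac1{2\pi n}\int\mu(b-|\Phi|^2)$ and $1-\lambda(u)\le|u/T|^{2r}$. Finally, the spectrum of the second term of (6) lies in $|u|\ge N/2$. Hence $|E_f[\varrho_n]|\le C\|f\|\,|f|_rN^{-r}=o(1/n)$. □

**Theorem 1** *For either type of noise, if $D(T)\to0$, then*
$$\sup_{f\in W(r,L)}\frac{V_f[ISE(\tilde f_n,f)]}{\|g\|^2}\sim\Omega(T),\qquad \sup_{f\in W(r,L)}\frac{V_f[ISE(f_n,f)]}{\|g\|^2}\sim\Omega_0(T).$$
*If moreover $\nu<1$, then for every fixed $f\in W(r,L)$,*
$$\frac{ISE(\tilde f_n,f)-MISE(\tilde f_n,f)}{\|g\|\sqrt{\Omega(T)}}\to N(0,1)\quad\text{in law.}$$

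**Theorem 2** *Let the noise be polynomial. For every sequence $T\to\infty$,*
$$\mathcal V_n(LT^{-2r})\ge\frac{(1-o(1))\,\Omega(T)}{\big(1+C\sqrt{D(T)T^{2r}}\big)^2}. \tag{8}$$
*If $D(T)=o(T^{-2r})$, then $\mathcal V_n(LT^{-2r})\sim\Omega(T)$. This value is attained asymptotically by $\tilde f_n$ with a cut-off $T(1+o(T^{-\nu}))$.*

Denote by $\rho_n$ the maximal MISE of $f_n$ over $W(r,L)$, and by $V_n$ the maximal value of $V_f[ISE(f_n,f)]/\|g\|^2$.

**Corollary 3** *Let the noise be polynomial, $h\to0$ and $nh^{2r+2s+1}\to\infty$. Then*
$$V_n\sim\frac{2}{\pi(4s+1)n^2h^{4s+1}},\qquad \frac{\mathcal V_n(\rho_n)}{V_n}\to\kappa=\frac{8r^2}{(2r+4s+1)(4r+4s+1)}.$$

For Laplace noise and $r=3$, for instance, $\kappa=8/35$. The multiplier $\lambda$ has exponent $2r$ where Pinsker's filter has exponent $r$, because the bias in (7) is linear in $1-\mu$.

Suppose now that $h\asymp n^{-1/(2r+2s+1)}$. By Lemmas 1, 2 and 5 and Theorem 1, $\tilde f_n$ still has a smaller maximal MISE than $f_n$, and its variance is smaller by the factor $\kappa$. Inequality (8) shows that no more than a constant factor can be gained. The best constant in this balanced case remains open.

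The lower bounds concern the supremum over the class, and the least favourable densities become flat as $n$ grows. They are built from
$$f_0(x)=\varepsilon p(\varepsilon x),\qquad p(x)=\frac{F(x)+F(x-\pi)}2,\qquad F(x)=\frac{1-\cos x}{\pi x^2}, \tag{9}$$
with $\varepsilon\to0$. The density $p$ satisfies $p(x)\asymp(1+x^2)^{-1}$ and $|p'|\le Cp$. Its Fourier transform is Lipschitz and supported in $[-1,1]$. Thus $\|f_0\|^2=\varepsilon\|p\|^2$ and $L_0:=|f_0|_r^2=O(\varepsilon^{2r+1})$. We write $g_0=f_0\star\eta$.

*Proof of Theorem 1.* Let $w=\mu b$ and let $m$ be its inverse Fourier transform. The claimed variance is $\Omega_\mu=\|w\|^2/(\pi n^2)$. We have $I_n=n^{-2}\sum_{i,j}H_n(Y_i,Y_j)$, with the degenerate kernel
$$H_n(y,y')=m(y-y')-m\star g(y)-m\star g(y')+E_f[m(Y_1-Y_2)].$$
Let $S_1$ collect the terms $i=j$ and $S_2$ the others.

**The terms $S_1$ and $\varrho_n$.** Lemma 2 gives $\|w\|_\infty^2\le C\|w\|^2/\ell$, so
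$$E_f[(m\star g)^2(Y_1)]\le\|g\|_\infty\|w\|_\infty^2\|g\|^2\le C\|g\|_\infty\|g\|^2\|w\|^2/\ell. \tag{10}$$
Hence $V_f[S_1]\le C\|g\|^2\Omega_\mu/(n\ell)$. Here $n\ell\to\infty$, because $\ell=T$ for polynomial noise and $T=O(\log^{1/s}n)$ for exponential noise.

The term $\varrho_n$ is present only for $\mu=\lambda$. It equals $n^{-1}\sum_iz(Y_i)$, where
$$|\Phi^z(u)|\le b(u)^{1/2}\big(|\Phi(u+N)|+|\Phi(u-N)|\big)I[|u|\le T].$$
Let $Z$ be the norm of $|\Phi(\cdot+N)|+|\Phi(\cdot-N)|$ in $L_2[-T,T]$. The Sobolev condition gives $Z\le CN^{-r}$. For a second bound we use a classical argument of Wiener. For every real $x$,
$$\int(1-|u-x|)_+|\Phi(u)|^2du=2\pi E_f\big[e^{ix(X_1-X_2)}F(X_1-X_2)\big]\le\int(1-|u|)_+|\Phi(u)|^2du\le C\|g\|^2 .$$
So $Z\le C\sqrt T\|g\|$ as well. Since $\|z\|\le Cb(T)^{1/2}Z$ and $\|z\|_\infty\le C(Tb(T))^{1/2}Z$,
$$V_f[\varrho_n]\le\frac{\|z\|_\infty\|z\|\,\|g\|}n\le\frac{CTb(T)\|g\|^2}{nN^r}\le Cn^{1-2r}\frac{T^{3\nu}}{b(T)}\|g\|^2\Omega(T).$$
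This is $o(\|g\|^2\Omega(T))$ uniformly over the class.

**The term $S_2$.** We have $V_f[S_2]=2(n-1)n^{-3}E_f[H_n^2(Y_1,Y_2)]$. The expectation lies between $E_f[m^2(Y_1-Y_2)]-2E_f[(m\star g)^2(Y_1)]$ and
$$E_f[m^2(Y_1-Y_2)]=\frac1{4\pi^2}\int(w\star w)(v)|\Phi^g(v)|^2dv\le\frac{\|w\|^2\|g\|^2}{2\pi}.$$
This gives the upper bounds for the two suprema.

By Lemma 2, $(w\star w)(v)\sim\|w\|^2$ for $v=o(\ell)$. Together with (10), this gives $V_f[S_2]\sim\|g\|^2\Omega_\mu$ in two cases. The first is $f=f_0$ with $\varepsilon=o(\ell)$, since then $\|g_0\|_\infty\le C\varepsilon$ and $\Phi^{g_0}$ is supported in $[-\varepsilon,\varepsilon]$. This proves the first assertion. The second case is a fixed $f$ with $\nu<1$, by dominated convergence, since then $\ell\to\infty$.

**Asymptotic normality.** We use the following result.

**Proposition 1 (Hall, 1984, Theorem 1)** *Let $H_n$ be symmetric and square integrable, with $E[H_n(Y_1,Y_2)\mid Y_1]=0$. Put $G_n(x,y)=E[H_n(Y_1,x)H_n(Y_1,y)]$. If $(E[G_n^2]+n^{-1}E[H_n^4])/(E[H_n^2])^2\to0$, all functions being evaluated at $(Y_1,Y_2)$, then $\sum_{i<j}H_n(Y_i,Y_j)$ is asymptotically normal with mean $0$ and variance $n^2E[H_n^2]/2$.*

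The operator with kernel $H_n$ on $L_2(g)$ is a compression of the one with kernel $m(y-y')$. Its norm is therefore at most $\|g\|_\infty\|w\|_\infty$, and $E[G_n^2]\le C\|w\|^2E[H_n^2]/\ell$. Also $|H_n|\le4m(0)\le C\ell^{1/2}\|w\|$ and $E[H_n^2]\asymp\|w\|^2$. The ratio in Proposition 1 is thus $O(1/\ell+\ell/n)=o(1)$. □

The lower bounds rest on the following identity. We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\Delta$ for the Laplacian.

**Proposition 2** *Let $f^*\in L_2$ be a positive density. Let $\varphi_1,\dots,\varphi_k$ have integral $0$ and bounded ratios $\varphi_j/f^*$. Put $f_\theta=f^*+\sum_j\theta_j\varphi_j$ and $S=\sum_j\|\varphi_j\|^2$. Let $\hat f$ have finite MISE at $f^*$. Then $R(\theta)=MISE(\hat f,f_\theta)$ is a polynomial, and there are polynomial maps $v:\mathbb R^k\to\mathbb R^k$ and $\omega:\mathbb R^k\to\mathbb R$ such that*
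$$2S=\Delta R-2\,\mathrm{div}\,v+\omega. \tag{11}$$
*Wherever $f_\theta\ge f^*/2$, and for all $x\in\mathbb R^k$,*
$$|v(\theta)\cdot x|\le \mathrm{sd}(\theta)\,(x^\top I(\theta)x)^{1/2},\qquad|\omega(\theta)|\le\sqrt2\,\mathrm{sd}(\theta)\,\|I(\theta)\|_F .$$
*Here $\mathrm{sd}(\theta)$ is the standard deviation of $ISE(\hat f,f_\theta)$ under $f_\theta$, and $I(\theta)$ is the Fisher information matrix of the sample.*

*Proof.* Let $g_\theta=f_\theta\star\eta$, $p_\theta=\prod_ig_\theta(y_i)$ and $Q_\theta=\|\hat f-f_\theta\|^2$. The ratio $p_\theta/p_0$ is a polynomial in $\theta$ with bounded coefficients. Hence
$$R=\int Q_\theta\, p_\theta,\qquad v=\int Q_\theta\nabla p_\theta,\qquad\omega=\int Q_\theta\,\Delta p_\theta$$
are polynomials. Since $\Delta Q_\theta=2S$,
$$\Delta R=2S+2\int\nabla Q_\theta\cdot\nabla p_\theta+\omega,\qquad \mathrm{div}\,v=\int\nabla Q_\theta\cdot\nabla p_\theta+\omega,$$
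and (11) follows.

Let $t(y)$ be the vector with coordinates $(\varphi_j\star\eta)(y)/g_\theta(y)$. Then
$$\nabla p_\theta/p_\theta=\sum_it(Y_i),\qquad\Delta p_\theta/p_\theta=\sum_{i\ne i'}t(Y_i)\cdot t(Y_{i'}).$$
Both are centred. The first has covariance $I(\theta)$ and the second has variance $2(1-1/n)\|I(\theta)\|_F^2$. So $v$ and $\omega$ are covariances with $Q_\theta$, and Cauchy–Schwarz gives the two bounds. □

*Proof of Theorem 2.* All steps except the last are written for both types of noise, assuming $\nu<2r+1$. Put $\rho=LT^{-2r}$ and $D=D(T)$.

**Upper bound.** Let $\tau=(DT^{2r})^{1/2}\to0$ and use $\tilde f_n$ with cut-off $T_1=T(1+\tau T^{-\nu})$. Then $b(T_1)\sim b(T)$, so $D(T_1)\sim D$ and $\Omega(T_1)\sim\Omega(T)$. By Lemma 1 and (5), the maximal MISE is at most
$$\rho-c\tau T^{-\nu}\rho+C\tau^2T^{-\nu}\rho,$$
which is less than $\rho$ for large $n$. Theorem 1 gives the variance.

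**The least favourable family.** Take $\varepsilon=T^{-\beta}$ in (9), with
$$\max\Big\{\frac\nu{2r+1},\,\nu-1\Big\}<\beta<\frac{2r+\nu-1}2. \tag{12}$$
Such a $\beta$ exists because $r>1/2$ and $\nu<2r+1$. With this choice,
$$L_0T^\nu,\qquad\varepsilon/\ell,\qquad\rho\ell/\varepsilon^2\qquad\text{are }O(T^{-c}). \tag{13}$$
Let $M=\lceil\log T\rceil$, $d=\varepsilon/M$, $u_j=jd$, and
$$J=\{j\in\mathbb Z:\ \max(\sqrt T,\,T-\ell\log T)\le|u_j|\le T\}.$$
The cardinality $k$ of $J$ satisfies $c\ell/d\le k\le C\ell\log T/d$. For positive $j\in J$ define
$$\varphi_j(x)=\sqrt2a_jf_0(x)\cos(u_jx),\qquad\varphi_{-j}(x)=\sqrt2a_jf_0(x)\sin(u_jx), \tag{14}$$
where $a_j^2=A\lambda(u_j)b(u_j)^2$ and $A>0$. Let $f_\theta=f_0+\sum_{j\in J}\theta_j\varphi_j$. The spectra of $f_0$ and $f_\theta-f_0$ are disjoint, so
$$|f_\theta|_r^2=L_0+Lq(\theta),\qquad q(\theta)=|f_\theta-f_0|_r^2/L=:\theta^\top B_0\theta .$$

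Let $\delta=(\log T)^{-2}$ and choose $A$ so that $\mathrm{tr}B_0=1-3\delta$. Put
$$B=B_0+(\delta/k)\mathrm{Id},\qquad\Theta=\{\theta:\theta^\top B\theta\le1-\delta\}.$$
Lemmas 2 and 4 give $S=\|f_0\|^2\sum_ja_j^2\asymp\rho\,\mathrm{tr}B_0\asymp\rho$. They also give $\max_ja_j^2\le C(d/\ell)\sum_ja_j^2$, and hence $\|B\|_{op}\le CMd/\ell=C\varepsilon/\ell$.

On $\Theta$ we have $q\le1-\delta$ and $|\theta|^2\le k/\delta$. By Lemma 4 and (13),
$$\|f_\theta/f_0-1\|_\infty^2\le\frac{kS}{\delta\|f_0\|^2}\le C\frac{\rho\ell}{\varepsilon^2}\log^4T\to0 .$$
Since also $L_0\le\delta L$ for large $n$, each $f_\theta$ with $\theta\in\Theta$ belongs to $W(r,L)$.

Set
$$\Gamma=\|f_0\|^2\frac Ad\int\lambda^2b^2,\qquad\sigma^2=\|f_0\|^2\Omega(T).$$
Then $\Gamma\asymp T^{-\nu}S\asymp T^{-\nu}\rho$. Using Lemmas 2 and 4 and $\varepsilon/T=o(T^{-\nu})$,
$$S-\rho\,\mathrm{tr}B_0\ge\|f_0\|^2\sum_ja_j^2\Big(1-\Big(\frac{|u_j|+\varepsilon}T\Big)^{2r}\Big)\ge\|f_0\|^2\sum_ja_j^2\lambda(u_j)-\frac{CS\varepsilon}T=(1+o(1))\Gamma. \tag{15}$$

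**The information.** Let $z_n\to0$ be a bound for $\|f/f_0-1\|_\infty$ over all densities $f$ used in the proof. For these densities,
$$g\ge(1-z_n)g_0,\qquad\|g\|\le\|f\|\le(1+z_n)\|f_0\|.$$
Hence $I(\theta)\le\bar I:=I(0)/(1-z_n)$ as quadratic forms, which implies $\|I(\theta)\|_F\le\|\bar I\|_F$. Lemmas 2 and 4 give
$$\|\bar I\|_F^2\le(1+o(1))\,2\pi n^2\|f_0\|^2\frac{A^2}{d^2}\int\lambda^2b^2,\qquad\mathrm{tr}\bar I\le(1+o(1))\,n\frac Ad\int\lambda b .$$
Equivalently,
$$\frac{\sigma\|\bar I\|_F}{\sqrt2}\le(1+o(1))\Gamma,\qquad\sigma^2\,\mathrm{tr}\bar I\le(1+o(1))\frac{\Gamma}{\pi n}\int\lambda b. \tag{16}$$
By (5), the last bound is at most $C\Gamma^2D/\rho$.

**Averaging.** Let $\hat f$ have maximal MISE at most $\rho$ and finite maximal normalized variance $V$. On all the densities that we use, the standard deviation of its ISE is at most $\bar s:=(1+z_n)\|f_0\|\sqrt V$. We have to bound $\bar s/\sigma$ from below. None of the $o(1)$ terms below depends on $\hat f$.

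Apply Proposition 2 and Lemma 3, with $\xi$ standard Gaussian in $\mathbb R^k$. Lemma 1 of Laurent and Massart (2000) states that
$$P\big(\xi^\top B\xi-\mathrm{tr}B\ge2\sqrt{x\,\mathrm{tr}B^2}+2x\|B\|_{op}\big)\le e^{-x}.$$
Since $\mathrm{tr}B^2\le\|B\|_{op}$, the probability $\pi_B$ in Lemma 3 is at most $\exp(-\delta^2/(25\|B\|_{op}))$. By (13), this is smaller than every negative power of $T$. With (16) we obtain
$$S-E[R(\xi)I[\xi\in\Theta]]\le o(\Gamma)+\frac{\bar s}\sigma\,\Gamma\big(1+o(1)+C\sqrt{D/\rho}\big). \tag{17}$$
Suppose that
$$E[R(\xi)I[\xi\in\Theta]]\le\rho\,\mathrm{tr}B_0+o(\Gamma)+o(1)\frac{\bar s}\sigma\,\Gamma\big(1+\sqrt{D/\rho}\big). \tag{18}$$
Then (15) and (17) give $\bar s/\sigma\ge(1-o(1))/(1+C\sqrt{D/\rho})$, which is (8).

**Conclusion for polynomial noise.** Here $\Gamma\asymp\rho$. On $\Theta$ we have $R\le\rho=\rho\,\mathrm{tr}B_0+3\delta\rho$, so (18) holds. □

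Corollary 3 follows. Indeed, $\rho_n\sim LT^{-2r}$ by Lemma 5, and by Lemma 2,
$$\Omega(T)/\Omega_0(T)\to(4s+1)\int_0^1(1-y^{2r})^2y^{4s}dy=\kappa.$$

## 3 Other frameworks

The two other settings of Butucea (2004) give opposite answers. For supersmooth densities the variance of the sinc estimator cannot be reduced. For exponential noise even its order can be reduced.

### 3.1 Supersmooth densities and polynomial noise

For $\alpha,r,L>0$, let $\mathcal S(\alpha,r,L)$ be the class of densities with $\int|\Phi(u)|^2\exp(2\alpha|u|^r)du\le2\pi L$. Define $\mathcal V_n^{\mathcal S}$ as in (3) with this class. For $T=(\log n/(2\alpha))^{1/r}$, the maximal MISE of $f_n$ is at most $L/n+D(T)$.

**Theorem 4** *Let the noise be polynomial, $T=(\log n/(2\alpha))^{1/r}$, and $L/n+D(T)\le\rho\le n^{-1+o(1)}$. Then*
$$\mathcal V_n^{\mathcal S}(\rho)\sim\frac2{\pi(4s+1)n^2}\Big(\frac{\log n}{2\alpha}\Big)^{(4s+1)/r},$$
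*and $f_n$ attains this value asymptotically.*

*Proof.* The right-hand side is equivalent to $\Omega_0(T)$. The upper bound for $f_n$ in Theorem 1 used the class only through a bound on $\|g\|_\infty$, which holds here too.

For the lower bound, fix $t\in(0,1)$. Construct (14) with $T'=tT$ in place of $T$, with $\varepsilon=T'^{-1/2}$ and $a_j^2=Ab(u_j)^2$. Choose $A$ so that $S=\rho\log n$, and take $B=\mathrm{Id}/k$, $\delta=1/2$ and $\Theta=\{|\theta|^2\le3k/2\}$.

Both $k$ and $1/\varepsilon$ are $n^{o(1)}$. So on $\Theta$ we have $\|f_\theta/f_0-1\|_\infty\to0$ and
$$\frac1{2\pi}\int|\Phi^{f_\theta}(u)|^2e^{2\alpha|u|^r}du\le C\varepsilon+e^{2\alpha(T'+\varepsilon)^r}S|\theta|^2\le C\varepsilon+n^{t^r-1+o(1)}\to0 .$$
Hence $f_\theta\in\mathcal S(\alpha,r,L)$.

The bounds (16) hold with $\lambda$ replaced by the indicator of $[-T',T']$. In this case $\Gamma\sim S$, $\sigma^2=\|f_0\|^2\Omega_0(T')$, and
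$$\sigma^2\mathrm{tr}\bar I\le CSD(T)=o(S^2).$$
Also $R\le\rho=o(S)$, and $\pi_B\to0$ by the law of large numbers. Lemma 3 gives $\bar s\ge(1-o(1))\sigma$, so
$$\mathcal V_n^{\mathcal S}(\rho)\ge(1-o(1))\,t^{4s+1}\Omega_0(T).$$
Let $t\to1$. □

### 3.2 Sobolev densities and exponential noise

Lemma 2 now gives
$$\Omega_0(T)\sim\frac{h^{s-1}e^{4\gamma/h^s}}{2\pi\gamma sn^2},\qquad\Omega(T)\sim\frac{r^2h^{2s}}{2\gamma^2s^2}\,\Omega_0(T).$$
The first expression is the norming in Theorem 4 of Butucea (2004). We recall that $\rho_n$ and $V_n$ are the maximal MISE and the maximal normalized variance of $f_n$.

**Theorem 5** *Let the noise be exponential with $s<2r+1$, which includes every $s\le2$. Then all the assertions of Theorem 2 hold. If moreover $T^{s+2r}D(T)/L\to c_0\in[0,\infty)$, then*
$$\frac{\mathcal V_n(\rho_n)}{V_n}\sim e^{-2\gamma sc_0/r}\,\frac{r^2h^{2s}}{2\gamma^2s^2}.$$
*In particular, if $T$ minimizes $LT^{-2r}+D(T)$, then*
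$$\frac{\mathcal V_n(\rho_n)}{V_n}\sim\frac{2r^2}{e^2s^2\log^2n}.$$

The exact risk constraint matters here, because $\Omega(T)$ changes by a constant factor when the risk changes by a relative amount $h^s$. The sinc estimator can reach the same variance with a larger bandwidth, but only by increasing its maximal MISE.

*Proof.* For the first assertion it remains to prove (18). The bound $R\le\rho$ is no longer enough, since $\Gamma\asymp T^{-s}\rho$. We improve it by spending the unused part of the Sobolev norm on one further frequency.

**A bound for the risk inside the ellipsoid.** Take $T_2\in d\mathbb Z$ with $T_2=T+K\ell\log T+O(d)$. Then $b(T)/b(T_2)=T^{-2\gamma sK+o(1)}$. We fix $K$ so large that
$$(\ell/\varepsilon)^{1/2}\,b(T)/b(T_2)\to0. \tag{19}$$
Let $\varphi_*(x)=\sqrt2f_0(x)\cos(T_2x)$ and $\rho_2=L(T_2+\varepsilon)^{-2r}$. Then $\|\varphi_*\|=\|f_0\|$ and $0\le\rho-\rho_2\le C\rho T^{-s}\log T$.

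Fix $\theta\in\Theta$ and define $x_*\ge0$ by
$$x_*^2\|f_0\|^2=(1-q(\theta)-L_0/L)\rho_2 .$$
By (13), $x_*^2\le C\rho/\varepsilon\to0$. The spectrum of $\varphi_*$ is disjoint from that of $f_\theta$. So for $|x|\le x_*$, the density $f_\theta+x\varphi_*$ belongs to $W(r,L)$, and its ratio to $f_0$ tends to $1$ uniformly.

By Lemma 4, the Fisher information for $x$ is at most $Cn/b(T_2)$. Its product with $x_*^2$ is therefore at most $\mathcal I:=Cn\rho/(\varepsilon b(T_2))$.

Apply Proposition 2 to this one-dimensional family, and call its risk $R_*(x)$. Multiplying (11) by $(x_*-|x|)/2$ and integrating over $[-x_*,x_*]$ gives
$$x_*^2\|f_0\|^2=\frac{R_*(x_*)+R_*(-x_*)}2-R(\theta)-\int\mathrm{sign}(x)\,v(x)dx+\frac12\int(x_*-|x|)\,\omega(x)dx .$$
Since $R_*\le\rho$, it follows that
$$R(\theta)\le\rho q(\theta)+(1-q(\theta))(\rho-\rho_2)+\rho L_0/L+\bar s\,(2\sqrt{\mathcal I}+\mathcal I). \tag{20}$$

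We integrate (20) over $\{\xi\in\Theta\}$. The first term gives at most $\rho\,\mathrm{tr}B_0$. Since $E[q(\xi)^2]\le3$,
$$E[(1-q(\xi))I[\xi\in\Theta]]\le3\delta+\sqrt{3\pi_B}.$$
The second term thus gives $O(\rho T^{-s}/\log T)=o(\Gamma)$. The third is $o(\Gamma)$ by (13). For the last, (5) yields
$$\frac{\sigma\mathcal I}\Gamma\le C\Big(\frac\ell\varepsilon\Big)^{1/2}\frac{b(T)}{b(T_2)},\qquad\frac{\sigma^2\mathcal I}{\Gamma^2}\le C\,\frac D\rho\,\frac{b(T)}{b(T_2)} .$$
With (19), this proves (18).

**Comparison with $f_n$.** By Lemma 5, $\rho_n=LT^{-2r}(1+(c_0+o(1))T^{-s})$. Hence $\rho_n=LT'^{-2r}$ with $T'^s=T^s-sc_0/(2r)+o(1)$. It follows that $D(T')=o(T'^{-2r})$ and $\Omega(T')\sim e^{-2\gamma sc_0/r}\Omega(T)$, while $V_n\sim\Omega_0(T)$ by Theorem 1.

The minimizer of $LT^{-2r}+D(T)$ tends to infinity and satisfies $2rLT^{-2r-1}=b(T)/(\pi n)$. Since $D(T)\sim\ell b(T)/(2\pi\gamma sn)$, this gives $c_0=r/(\gamma s)$ and $2\gamma T^s\sim\log n$. □

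## 4 Auxiliary results

**Lemma 2** *For $u=T-\ell x\in[0,T]$ we have $\lambda(u)\le2rxT^{-\nu}$ and $b(u)\le Cb(T)e^{-cx}$. For fixed integers $i\ge0$ and $j\ge1$,*
$$\int_{-T}^T\lambda^ib^j\sim c_{ij}\,\ell\,T^{-i\nu}b(T)^j,$$
*where*
$$c_{ij}=2\int_0^1(1-y^{2r})^iy^{2sj}dy\ \ \text{(polynomial noise)},\qquad c_{ij}=\frac{2(2r)^i\,i!}{(2\gamma sj)^{i+1}}\ \ \text{(exponential noise)}.$$
*The same equivalent holds for Riemann sums of mesh $o(\ell)$ over $\max(\sqrt T,T-\ell\log T)\le|u|\le T$. For $w=\mu b$ we have $(w\star w)(v)\sim\|w\|^2$ whenever $v=o(\ell)$.*

*Proof.* The bound on $\lambda$ follows from $1-y^{2r}\le2r(1-y)$ on $[0,1]$. For polynomial noise, $x\le1$ and $b(u)\le Cb(T)$. For exponential noise, $b(u)\le C\exp(2\gamma u^s)$ and $T^s-u^s\ge\min(1,s)x$.

The pair $(T^\nu\lambda(u),b(u)/b(T))$ converges locally uniformly in $x$. The limit is $(1-(1-x)^{2r},(1-x)^{2s})$ on $(0,1)$ in the first case, and $(2rx,e^{-2\gamma sx})$ on $(0,\infty)$ in the second. Dominated convergence gives the integrals and the sums.

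It also shows that the restriction of $w$ to $[0,T]$, rescaled in this way, converges in $L_2$. Since $w$ is even and translation is continuous in $L_2$, $\|w(\cdot+v)-w\|=o(\|w\|)$ for $v=o(\ell)$. This is the last claim. □

**Lemma 3** *Let $B$ be positive definite with $\mathrm{tr}B\le1$, let $0<\delta<1$, and let $\Theta=\{\theta^\top B\theta\le\mathrm{tr}B+\delta\}$. Suppose that polynomial maps $R,v,\omega$ satisfy (11) and that, on $\Theta$,*
$$0\le R\le\rho,\qquad|v\cdot x|\le\bar s\,(x^\top\bar Ix)^{1/2}\ \text{ for all }x,\qquad|\omega|\le\sqrt2\,\bar s\,\|\bar I\|_F .$$
*Let $\xi$ be standard Gaussian and $\pi_B=P(\xi^\top B\xi\ge\mathrm{tr}B+\delta/2)$. Then, with an absolute constant $C$,*
$$S\le E[R(\xi)I[\xi\in\Theta]]+\bar s\Big(\frac{\|\bar I\|_F}{\sqrt2}+2\sqrt{\mathrm{tr}\bar I}\Big)+\frac{C\sqrt{\pi_B}}{\delta^2}\Big(S+\rho+\bar s\sqrt{\mathrm{tr}\bar I}\Big).$$

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi(\theta)=\chi_0((\theta^\top B\theta-\mathrm{tr}B)/\delta)$. Let $E_t$ denote expectation for $\theta=\sqrt t\,\xi$. We multiply (11) by $\chi/2$, apply $E_t$, and integrate over $t\in(0,1)$.

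The left-hand side is at least $(1-\pi_B)S$. The term in $\omega$ is at most $\bar s\|\bar I\|_F/\sqrt2$.

The derivatives of $\chi$ vanish unless $x_0:=\mathrm{tr}B+\delta/2\le\theta^\top B\theta\le2$. They satisfy $|\theta\cdot\nabla\chi|\le C/\delta$ and $|\Delta\chi|\le C/\delta^2$. The heat equation and an integration by parts give
$$\tfrac12E_t[\chi\Delta R]=\frac d{dt}E_t[\chi R]-\frac1tE_t[R\,\theta\cdot\nabla\chi]+\tfrac12E_t[R\,\Delta\chi].$$
The first term integrates to at most $E[R(\xi)I[\xi\in\Theta]]$, since $R(0)\ge0$. The third contributes at most $C\rho\pi_B/\delta^2$. With $U=\xi^\top B\xi$, the second contributes at most $C\rho/\delta$ times
$$\int_0^1P(tU\ge x_0)\frac{dt}t=E[\log_+(U/x_0)]\le E\big[(U/x_0)I[U\ge x_0]\big]\le\sqrt{3\pi_B}.$$

Finally,
$$-E_t[\chi\,\mathrm{div}\,v]=E_t[v\cdot(\nabla\chi-\chi\theta/t)]\le\bar s\Big(\frac C\delta\sqrt{\pi_B\,\mathrm{tr}(B\bar IB)}+\sqrt{\mathrm{tr}\bar I/t}\Big).$$
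We have $\mathrm{tr}(B\bar IB)\le\mathrm{tr}\bar I$ and $\int_0^1t^{-1/2}dt=2$. Adding the terms proves the lemma. □

**Lemma 4** *Let $\varepsilon=T^{-\beta}$ with $\beta>\max(0,\nu-1)$, $M=\lceil\log T\rceil$, $d=\varepsilon/M$ and $u_j=jd$. Let $J$ be any symmetric set of indices with $\sqrt T\le|u_j|\le2T$, let $a_j=a_{-j}\ge0$, and define $\varphi_j$ by (14).*

*1) We have $\int\varphi_j=0$, $\|\varphi_j\|^2=a_j^2\|f_0\|^2$ and $|\sum_j\theta_j\varphi_j|\le|\theta|(\sum_ja_j^2)^{1/2}f_0$.*

*2) The Gram matrix of the $\varphi_j$ for $|\cdot|_r$ has trace between $\|f_0\|^2\sum_ja_j^2(|u_j|-\varepsilon)^{2r}$ and $\|f_0\|^2\sum_ja_j^2(|u_j|+\varepsilon)^{2r}$. Its operator norm is at most $(2M+1)\|f_0\|^2\max_ja_j^2(|u_j|+\varepsilon)^{2r}$.*

*3) Uniformly in $J$ and in the $a_j$, the Fisher information at $f_0$ satisfies*
$$\mathrm{tr}I(0)\le(1+o(1))\,n\sum_j\frac{a_j^2}{b(u_j)},\qquad\|I(0)\|_F^2\le(1+o(1))\frac{2\pi n^2\|f_0\|^2}d\sum_j\frac{a_j^4}{b(u_j)^2}.$$

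*Proof.* Let $\psi_j(x)=f_0(x)e^{-iu_jx}$. Its Fourier transform $\Phi^p((u-u_j)/\varepsilon)$ is supported in $[u_j-\varepsilon,u_j+\varepsilon]$, and each $u$ lies in at most $2M+1$ of these intervals. The pair $(\varphi_j,\varphi_{-j})$ is a unitary image of $(a_j\psi_j,a_j\psi_{-j})$. Hence the Gram matrices of the two systems are unitarily similar, for any scalar product. Parts 1) and 2) follow from these facts and Cauchy–Schwarz.

For 3), the bound $|p'|\le Cp$ gives, uniformly in $x$,
$$g_0(x)\ge f_0(x)E[\exp(-C\varepsilon|e_1|)]=(1-o(1))f_0(x).$$
It is therefore enough to bound the Gram matrix of the functions $a_j\,\psi_j\star\eta$ in $L_2(1/f_0)$.

Write $\psi_j\star\eta=\Phi^\eta(u_j)(\psi_j+\tilde\psi_j)$. Let $\Psi_0$ and $\Psi_1$ map $c\in\mathbb C^J$ to $\sum_jc_j\psi_j$ and $\sum_jc_j\tilde\psi_j$ in $L_2(1/f_0)$. With $\Lambda=\mathrm{diag}(a_j\Phi^\eta(u_j))$, the Gram matrix is $\Psi^*\Psi$, where $\Psi=(\Psi_0+\Psi_1)\Lambda$. Its trace is $\|\Psi\|_{(2)}^2$ and its squared Frobenius norm is $\|\Psi\|_{(4)}^4$, in terms of Schatten norms.

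Put $\varepsilon'=\varepsilon+\varepsilon/\ell=O(T^{-c})$. We have
$$\Phi^{\tilde\psi_j}(u)=\Phi^p\Big(\frac{u-u_j}\varepsilon\Big)\Big(\frac{\Phi^\eta(u)}{\Phi^\eta(u_j)}-1\Big).$$
By (1), $|\Phi^{\tilde\psi_j}|+\varepsilon|(\Phi^{\tilde\psi_j})'|\le C\varepsilon'$ almost everywhere. Since $1/f_0(x)\le C(1+\varepsilon^2x^2)/\varepsilon$, Plancherel's formula and the overlap count give
$$\int\frac{|\sum_jc_j\tilde\psi_j|^2}{f_0}\le\frac{CM}\varepsilon\sum_j|c_j|^2\int\Big(|\Phi^{\tilde\psi_j}|^2+\varepsilon^2|(\Phi^{\tilde\psi_j})'|^2\Big)\le CM\varepsilon'^2|c|^2 .$$
Thus $\|\Psi_1\|_{op}\to0$, and $\Psi_1\Lambda$ is negligible compared with $\Lambda$ in both Schatten norms.

The entries of $\Psi_0^*\Psi_0$ have modulus $|\Phi^p((j-l)/M)|$. Hence $\|\Psi_0\Lambda\|_{(2)}=\|\Lambda\|_{(2)}$ and
$$\|\Psi_0\Lambda\|_{(4)}^4\le\|\Lambda\|_{(4)}^4\sum_{l\in\mathbb Z}|\Phi^p(l/M)|^2 .$$
The last sum is at least $1$ and is equivalent to $2\pi M\|p\|^2=2\pi\|f_0\|^2/d$. The triangle inequality completes the proof. □

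**Lemma 5** *If $\nu<2r+1$, the maximal MISE of $f_n$ over $W(r,L)$ is*
$$\rho_n=LT^{-2r}(1+o(T^{-\nu}))+(1+o(1))D(T).$$

*Proof.* Uniformly over the class, $E_f[I_n]=D(T)-O(1/n)$, and $1/n=o(D(T))$. The squared bias is at most $LT^{-2r}$.

For the converse, take $\varepsilon=T^{-\beta}$ with $\beta$ as in (12), and consider
$$f(x)=f_0(x)\big(1+\sqrt2a\cos((T+\varepsilon)x)\big),\qquad a^2\|f_0\|^2=(L-L_0)(T+2\varepsilon)^{-2r}.$$
By (13), $a\to0$, so $f\in W(r,L)$ for large $n$. Its squared bias is $a^2\|f_0\|^2$, which equals $LT^{-2r}(1-o(T^{-\nu}))$, again by (13). □
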